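\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ev}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}

\title{Selective Encoding for Timely Updates of\\ Markov Chains and Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a transmitter that observes a continuous-time source with memory and reports exact source values, each stamped with a slot in which it occurred, over a link that carries one bit per slot. Selective encoding, which reports only the values in a chosen set, is known to lower the age of information for independent updates. We study the minimum average age over all causal codes when the source has memory. For a genuinely $d$-dimensional lattice walk with zero-mean, finite-variance steps and jump rate $\lambda$, we find this minimum to within an additive constant. As $\lambda$ grows, it is bounded for $d=1$, and has leading term $\frac32\log\log\lambda$ for $d=2$ and $\frac34(d-2)\log\lambda$ for $d\geq3$. Codes that sample only at slot boundaries need $\frac34d\log\lambda$. The same theorem covers quantized Wiener and isotropic stable processes. For every stationary irreducible finite Markov chain with generator $Q$, we achieve age $\frac32\log\kappa+O(\log\log4\kappa)$, where $\kappa=\mathrm{tr}(I-Q)^{-1}$. This is optimal up to the second term for transitive chains with bounded mixing time. Without symmetry, a fixed selected set is optimal up to a constant factor and an additive multiple of the mixing time.
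\end{abstract}

\section{Introduction}
The age of information at a receiver is the time that has passed since its freshest update was generated \cite{Kaul12}. When updates are sent over a link of finite rate, the service time of an update is the length of its codeword. The choice of a source code then determines the age.

In this work, we consider one transmitter that observes a source with memory, such as a position or a price, and sends one bit per time slot to one receiver. The source may pass through many values in a slot. The transmitter may report any of them, and we ask how small the average age can be.

Our starting point is the work of Bastopcu, Buyukates and Ulukus \cite{BBU20,BBU21}. For independent and identically distributed (i.i.d.) updates, they encode only the $k$ most probable values, optimize the codeword lengths, and show numerically that this selection lowers the age. References \cite{Mayekar20,Zhong18} also design timely codes for i.i.d. symbols. For Markov sources, \cite{Poojary19} compares actual and differential updates, and \cite{Cosandal25} optimizes codebooks that depend on the last transmitted state. In one dimension, sampling at level crossings \cite{Astrom02} is a form of selection, and \cite{Guo21} shows that one bit per crossing conveys the sample exactly and minimizes the mean-square error for a class of continuous scalar Markov processes. To our knowledge, the minimum age that selection can achieve for sources with memory was not known.

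With memory, the probability of a value does not tell how useful it is to select that value. A value that occurs in rare long bursts offers fewer chances to update than an equally probable value whose occurrences are spread out. The relevant quantity is the probability that the source \emph{hits} the selected set. If the source shows $\nu$ distinct values per slot, a random set of density $1/\nu$ is hit in about one slot, and its codewords are $\log\nu$ bits shorter. We show that, for the random walks and symmetric chains described below, no causal code saves essentially more.

Our main result, Theorem~\ref{thm:walk}, concerns sources on $\mathbb{Z}^d$ that move a distance of order $\sigma y^\gamma$ in $y$ slots, are spread out at that scale, and show about $\nu$ values per slot. Under conditions (A1)--(A3), which make this precise, the minimum age is
\begin{align}
\frac32h+\frac{\gamma d}{2}\log(1+h)+O(1),\qquad h=\log^+\frac{\sigma^d}{\nu}.
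\end{align}
For zero-mean, finite-variance lattice walks and for the quantized Wiener process, this gives three regimes. Compared with sampling at slot boundaries, selection makes the age bounded in one dimension, exponentially smaller in two, and asymptotically smaller by the factor $(d-2)/d$ in dimension $d\geq3$.

We also treat stationary irreducible Markov chains on $n$ states. Theorem~\ref{thm:trace} replaces $n$ in the fixed-length bound $\frac32\log n+O(1)$ of \cite{Mayekar20} by $\kappa=\mathrm{tr}(I-Q)^{-1}$, at the cost of a $\log\log$ term. It gives a matching converse for transitive chains with bounded mixing time. Theorem~\ref{thm:set} shows that the blocking policy of \cite{BBU20}, with a set chosen by its hitting time, is optimal up to a constant factor and an additive multiple of the mixing time. The sharp converses all follow from Theorem~\ref{thm:conv}, which allows buffering, preemption, adaptive codebooks and joint coding of updates.

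Several ingredients are classical. That a choice among messages saves bits is the principle of bits-back coding \cite{Frey97}, and picking the first available element of a random order is min-wise sampling \cite{Broder97}. The three regimes for the number of sites visited by a walk are due to \cite{DE51}. Our occupation time estimates are standard in potential theory, and the covering bound in Lemma~\ref{lem:levy} follows \cite{PT69}. One step of our code is a zooming quantizer in the spirit of \cite{BL00}.

\section{System Model and Problem Formulation}\label{sect:model}
The source is a process $X(t)$, $t\geq0$, on a countable alphabet. The transmitter and the receiver may share a random seed that is independent of the source. We let $\F_t$ be the completed $\sigma$-field generated by the seed and the source up to time $t$. If $X$ is a quantized process, $\F_t$ includes the unquantized one.

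Slot $u\in\{1,2,\ldots\}$ is the interval $[u-1,u]$, and the set of values available in it is
\begin{align}\label{avail}
\R_u=\{X(t):u-1\leq t\leq u\}.
\end{align}
A \emph{causal code} sends in slot $t$ an $\F_{t-1}$-measurable bit $B_t$, which arrives without error at time $t$. From the seed and $B_1,\ldots,B_t$, the receiver computes a stamp $U_t\in\{0,\ldots,t\}$ and a value $\hat X_t$. We require that $\hat X_t\in\R_{U_t}$ almost surely whenever $U_t\geq1$. The receiver keeps its freshest report, so $U_t$ is non-decreasing. The age at integer time $t$ is $\Delta(t)=t-U_t$, and the problem is to find
\begin{align}\label{problem}
\Delta^*=\inf_{\text{causal codes}}\Delta,\qquad \Delta=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[\Delta(t)].
\end{align}
As a benchmark, $\Delta^*_{\rm clk}$ denotes the same infimum under \emph{clocked sampling}, where (\ref{avail}) is replaced by $\R_u=\{X(u)\}$. This includes every code that samples the source whenever the link becomes free.

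The link is the slotted one of \cite{Mayekar20}. Unlike the link in \cite{BBU20}, it cannot be silent, so that waiting must be signaled with bits. A value counts as current for as long as the source holds it. The receiver learns the slot of a reported value but not the instant within the slot, which determines the age to within one time unit.

Logarithms are binary, $\log^+x=\max\{\log x,0\}$, and $\|\cdot\|$ is the maximum norm. The letter $C$ denotes a constant that may change from line to line. We write $f\asymp g$ if $f/g$ lies between two positive constants.

\section{Average Age Analysis}\label{sect:age}
Suppose that the receiver adopts stamps $u_1<u_2<\cdots$ at times $t_1<t_2<\cdots$, and put $u_0=t_0=0$. Report $j$ has cycle length $Y_j=u_j-u_{j-1}$ and delay $D_j=t_j-u_j$. The age $\Delta(t)$ counts the slots $v$ with $U_t<v\leq t$, and a slot $v\in(u_{j-1},u_j]$ is counted at $t_j-v$ times. If $M$ reports are adopted by time $T$ and $r=T-u_M$, we obtain the usual trapezoid decomposition
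\begin{align}\label{area}
\sum_{t=1}^T\Delta(t)=\sum_{j=1}^MY_j\Big(D_j+\frac{Y_j-1}{2}\Big)+\frac{r(r+1)}2.
\end{align}

If each report needs $H$ bits, of which $h$ must be sent after its slot, (\ref{area}) suggests an age of at least $h+H/2$. However, the transmitter has about $H$ slots per cycle to choose from, and the luckiest of them may save $\log H$ bits. The next theorem shows that the irregular timing needed to collect this saving cancels it. The theorem holds for both choices of $\R_u$.

\begin{theorem}\label{thm:conv}
Let $1\leq a\leq H$ be integers and let $0\leq h\leq H$. Suppose that there are events $\Ev_u\in\F_u$ with $\Prb(\Ev_u^c)\leq H^{-2}$ such that, for all integers $s\geq0$ and all values $x$,
\begin{align}
\Prb(\Ev_{s+a},\,x\in\R_{s+a}\mid\F_s)&\leq2^{-h},\label{hyp1}\\
\Prb(\Ev_{s+y},\,x\in\R_{s+y}\mid\F_s)&\leq2^{-(3H+y)/4},\qquad a\leq y<H.\label{hyp2}
\end{align}
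Then, every causal code has $\Delta\geq h+H/2-14a-190$.
\end{theorem}

\begin{Proof}
Let the receiver ignore a report unless its stamp exceeds the last adopted stamp by at least $a$. This raises the age by at most $a-1$. We analyze the modified receiver, for which $Y_j\geq a$.

\emph{1) Short descriptions are unlikely.} For $u\geq a$, put $\xi_u=0$ if $u$ is never adopted as a stamp. If $u=u_j$, put
\begin{align}\label{xi}
\xi_u=\mathbf{1}_{\Ev_u}\Big(2^{h-D_j}+\mathbf{1}_{\Ev_{u_{j+1}}}\mathbf{1}_{\{Y_{j+1}<H\}}\,2^{h+\frac34(H-Y_{j+1})-D_{j+1}}\Big),
\end{align}
where the second term is zero if there is no report $j+1$. We claim that
\begin{align}\label{xibound}
\E[\xi_u\mid\F_{u-a}]\leq2^{a+1}.
\end{align}
The conditioning fixes the seed and $B_1,\ldots,B_{u-a}$. Consider the continuations $w$ of these bits at whose last bit the receiver adopts stamp $u$. They form a prefix-free set. Each determines a value $x$ and the delay $|w|-a$, and it can occur only if $x\in\R_u$. By (\ref{hyp1}) and the Kraft inequality, the first term of (\ref{xi}) contributes at most $\sum_w2^{-h}2^{h+a-|w|}\leq2^a$.

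The continuations at whose last bit the receiver adopts the report that follows stamp $u$ are also prefix-free. Each determines two values, a cycle length $y$ and a delay $D$, with $|w|=a+y+D$. For $y<H$, we apply (\ref{hyp2}) given $\F_u$ and then (\ref{hyp1}). The probability that both values are valid and $\Ev_u\cap\Ev_{u+y}$ holds is at most $2^{-h-(3H+y)/4}$. The second term therefore contributes at most $\sum_w2^{-y-D}\leq2^a$. This proves (\ref{xibound}).

\emph{2) Irregular cycles cost age.} Let $\langle y\rangle$ be the distance from $y$ to the nearest multiple of $H$, and define
\begin{align}
\theta=h+\frac H2,\qquad e_j=D_j+\frac{Y_j}2-\theta,\qquad\rho_j=\langle Y_j\rangle(D_j+3H).
\end{align}
Call report $j$ \emph{long} if $D_j+Y_j>6H$. Call it \emph{regular} if it is not long, $j\geq2$, and $\Ev_{u_{j-1}}\cap\Ev_{u_j}$ holds. Call it \emph{exceptional} otherwise.

Since $\theta\leq3H/2$, a long report has $e_j\geq(D_j+Y_j)/4\geq(D_j+3H)/6$, so that $Y_je_j\geq\rho_j/72$. An exceptional report has $Y_je_j\geq-9H^2\geq\rho_j/72-10H^2$.

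For a regular report, put $\zeta_j=\log^+\max\{\xi_{u_{j-1}},\xi_{u_j}\}$. By (\ref{xi}), $D_j\geq h+\frac34(H-Y_j)^+-\zeta_j$, and hence $e_j\geq|Y_j-H|/4-\zeta_j$. Of the two numbers $Y_j$ and $|Y_j-H|$, the larger is at least $H/2$ and the smaller is at least $\langle Y_j\rangle$. As $D_j+3H\leq9H$, we get
\begin{align}\label{regular}
Y_je_j\geq\rho_j/72-Y_j\zeta_j.
\end{align}

\emph{3) This cost pays for the choice of slots.} For $k\geq0$, let $I_k=\{kH+a,\ldots,kH+a+H-1\}$, and let $\phi_k$ be the stamp held at time $kH$. With $\delta=1/936$, define
\begin{align}
\Lambda_k=\log\Big(1+\sum_{u\in I_k}2^{-\delta\langle u-\phi_k\rangle}\xi_u\Big).
\end{align}
The stamp $\phi_k$ is $\F_{u-a}$-measurable for every $u\in I_k$. Thus, (\ref{xibound}) and Jensen's inequality give
\begin{align}\label{Lambda}
\E[\Lambda_k]\leq\log\Big(1+\frac{2^{a+2}}{1-2^{-\delta}}\Big)\leq a+13.
\end{align}
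Let $\Gamma_k$ be the sum of $\langle Y_i\rangle$ over all $i\leq M$ with $u_i-2H<kH<t_i$. Each $i$ enters at most $(D_i+3H)/H$ of these sums, so that $H\sum_k\Gamma_k\leq\sum_{i\leq M}\rho_i$.

Suppose that $j\leq M$ and $u_j\in I_k$. Then, $u_j-\phi_k$ is the sum of $Y_i$ over those $i\leq j$ with $t_i>kH$, and all of them enter $\Gamma_k$. Since $\langle\cdot\rangle$ is subadditive, $\log^+\xi_{u_j}\leq\Lambda_k+\delta\Gamma_k$.

Assign each regular $j\leq M$ to the block $I_k$ that contains the stamp attaining the maximum in $\zeta_j$. The intervals $(u_{j-1},u_j]$ assigned to one block are disjoint, have an endpoint in the block, and have length at most $6H$. Their total length is at most $13H$. Since $13\delta=1/72$,
\begin{align}\label{charge}
\sum_{j\leq M\text{ regular}}Y_j\zeta_j\leq13H\sum_{k\leq T/H}\Lambda_k+\frac1{72}\sum_{i\leq M}\rho_i.
\end{align}

We now add the bounds of part 2. By (\ref{charge}), the terms $\rho_j$ cancel. The expected number of exceptional reports $j\leq M$ is at most $1+2T/H^2$. With (\ref{Lambda}), this gives
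\begin{align}
\E\Big[\sum_{j\leq M}Y_je_j\Big]\geq-13(a+13)(T+H)-20T-10H^2.
\end{align}
Finally, (\ref{area}) and $r^2/2-\theta r\geq-\theta^2/2$ give $\sum_{t\leq T}\Delta(t)\geq\sum_{j\leq M}Y_je_j+(\theta-\frac12)T-\theta^2/2$. We take expectations, divide by $T$, let $T\to\infty$, and subtract $a-1$ to return to the original receiver.
\end{Proof}

In the next two sections, we design selective codes that meet this bound.

\section{Codeword Design for Finite Markov Sources}\label{sect:markov}
In this section, $X$ is a stationary irreducible Markov chain on $n$ states, with generator $Q$, transition matrices $P_t=e^{tQ}$ and stationary pmf $\pi$. It need not be reversible. Its mixing time $m$ is the least positive integer such that any two rows of $P_m$ are within $1/4$ in total variation. We define
\begin{align}
G_x=\int_0^\infty e^{-t}P_t(x,x)\,dt,\qquad\kappa=\sum_xG_x=\mathrm{tr}(I-Q)^{-1},\qquad\kappa_0=\min_x\frac{G_x}{\pi(x)}.
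\end{align}
If $-\mu_1,\ldots,-\mu_n$ are the eigenvalues of $Q$, then $\kappa=\sum_i1/(1+\mu_i)$. Thus, modes of the source that are much faster than the link contribute little to $\kappa$.

Let $T_x$ be the hitting time of $x$. Stationarity and the strong Markov property give $\pi(x)=\int_0^\infty e^{-t}\Prb(X(t)=x)dt=\E[e^{-T_x}]G_x$. Hence, $1\leq\kappa_0\leq\kappa\leq n$, and
\begin{align}\label{hit}
\Prb(x\in\R_1)\leq e\,\pi(x)/G_x\leq e/\kappa_0.
\end{align}
The chain is \emph{transitive} if every state can be mapped to every other by a permutation that preserves $Q$. Random walks on finite groups are examples. In this case $\kappa_0=\kappa$.

\begin{theorem}\label{thm:trace}
There is an absolute constant $C$ such that every stationary irreducible finite Markov source satisfies
\begin{align}
\frac32\log\kappa_0-Cm\log\log(4\kappa)\leq\Delta^*\leq\frac32\log\kappa+C\log\log(4\kappa).
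\end{align}
In particular, $|\Delta^*-\frac32\log\kappa|\leq Cm\log\log(4\kappa)$ for transitive sources.
\end{theorem}

\begin{Proof}
We begin with the upper bound. Let $L(x)$ be the time spent at $x$ in slot $1$. The Cauchy--Schwarz inequality gives $1=(\sum_{x\in\R_1}L(x))^2\leq\pi(\R_1)\sum_xL(x)^2/\pi(x)$. Moreover,
\begin{align}
\E[L(x)^2]=2\pi(x)\int_0^1(1-t)P_t(x,x)\,dt\leq2\pi(x)G_x.
\end{align}
Thus, $\E[1/\pi(\R_1)]\leq2\kappa$. Draw an infinite list of values i.i.d. from $\pi$, and let $N_u$ be the position of its first entry in $\R_u$. Given $\R_u$, this position has mean $1/\pi(\R_u)$. We can therefore fix a list with $\E[N_1]\leq2\kappa$, and by stationarity $\E[N_u]\leq2\kappa$ for all $u$.

Put $b=\lceil\log(2\kappa\log2\kappa)\rceil$, $\ell=b+1$ and $q_u=\lfloor(N_u-1)/2^b\rfloor$. Since $\ell\leq4\log2\kappa$, we have $\ell\,\E[q_u]\leq4$. We encode $q_u+1$ with the Elias gamma code \cite{Elias75}, followed by the remainder of $N_u-1$ in $b$ bits. The length is $\ell+z_u$, where $z_u=2\lfloor\log(q_u+1)\rfloor$ satisfies $z_u\leq z_u^2\leq6q_u$.

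The transmitter sends $N_{u_j}$ starting at time $u_j$, where $u_1=1$, $u_{j+1}=u_j+D_j$ and $D_j=\ell+z_{u_j}$. With $z_0=0$, the sum of $\Delta(t)$ over $u_j\leq t<u_{j+1}$ is at most
\begin{align}
D_j\Big(\ell+z_{u_{j-1}}+\frac{D_j}2\Big)\leq\frac32\ell^2+3\ell\big(z_{u_{j-1}}^2+z_{u_j}^2\big).
\end{align}
At most $T/\ell+1$ reports have $u_j\leq T$. Hence, $\sum_{t\leq T}\Delta(t)\leq\frac32\ell(T+\ell)+36\ell\sum_{u\leq T}q_u$, and $\Delta\leq\frac32\ell+144$. This proves the upper bound.

For the lower bound, put $h=H=\lfloor\log\kappa_0\rfloor-3$ and, if $H\geq1$, put $a=1+m\lceil\log2H\rceil$. Then, $a\leq Cm\log\log(4\kappa)$, and the claim is trivial if $H<1$ or $H<a$. Otherwise, let $\Ev_u$ be the sure event for $u<a$, and let
\begin{align}
\Ev_u=\big\{P_{a-1}(X(u-a),X(u-1))\leq2\pi(X(u-1))\big\},\qquad u\geq a.
\end{align}
The largest total variation distance between rows of $P_t$ is submultiplicative in $t$ \cite[Sec.~4.4]{LP17}, so every row of $P_{a-1}$ is within $1/(4H^2)$ of $\pi$. An entry that exceeds $2\pi(x)$ is at most twice its excess over $\pi(x)$. Thus, $\Prb(\Ev_u^c)\leq H^{-2}$. By the Markov property and (\ref{hit}), $\Prb(\Ev_u,x\in\R_u\mid\F_{u-a})\leq2e/\kappa_0\leq2^{-H}$. This implies (\ref{hyp1}) and (\ref{hyp2}), and Theorem~\ref{thm:conv} applies.
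\end{Proof}

For a transitive source under clocked sampling, (\ref{hit}) becomes $\Prb(x\in\R_1)=1/n$. The same proof then gives $\Delta^*_{\rm clk}\geq\frac32\log n-Cm\log\log(4n)$. Selection thus reduces the effective alphabet size from $n$ to $\kappa$.

Without symmetry, $\kappa_0$ and $\kappa$ may be far apart. For this case, we return to the policy of \cite{BBU20}, with a fixed nonempty set $S$. Whenever the link is free at time $u$ and $\R_u$ meets $S$, the transmitter sends a one, followed by a fixed-length index of a value in $\R_u\cap S$. At other free times it sends a zero. We let $\tau_S$ be the first slot that meets $S$, and define
\begin{align}\label{Phi}
\Phi=\min_S\big(\log|S|+\E[\tau_S]\big).
\end{align}

\begin{theorem}\label{thm:set}
For every stationary irreducible finite Markov source, selective encoding with a minimizer of (\ref{Phi}) has $\Delta\leq2\Phi+1$, and every causal code has $\Delta\geq\Phi/10-m$.
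\end{theorem}

\begin{Proof}
A report takes $\ell=1+\lceil\log|S|\rceil$ slots. If slot $u$ meets $S$, then a report either starts at time $u$ or is in progress, so that $U_{u+\ell}\geq u-\ell+1$. Hence, $\Delta(t)$ is at most $2\ell-1$ plus the number of consecutive slots, ending with slot $t-\ell$, that miss $S$. By stationarity, this number has mean at most $\E[\tau_S]-1$. Thus, $\Delta\leq2\log|S|+2+\E[\tau_S]\leq2\Phi+1$.

Conversely, take a code with finite age $\Delta$, and put $r=\lfloor2\Delta\rfloor+1$. There is a time $t\geq r+m$ with $\E[\Delta(t)]\leq r/2$. With probability at least $1/2$, the source takes the value $\hat X_t$ during $[t-r,t]$. Given $\F_{t-r-m}$, there are at most $2^{r+m}$ possibilities for $\hat X_t$. By the Markov property, there are a set $S$ with $|S|\leq2^{r+m}$ and an initial state from which $S$ is visited during $[m,m+r]$ with probability at least $1/2$. By the definition of $m$, this probability is at least $1/4$ from every state. Therefore, $\E[\tau_S]\leq4(r+m)$, and $\Phi\leq5(r+m)\leq10(\Delta+m)$.
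\end{Proof}

\section{Codeword Design for Random Walks}\label{sect:walk}
We now let $X$ take values in $\mathbb{Z}^d$, with $X(0)=0$. We assume that there are constants $A\geq1$, $\beta>0$, $\gamma\geq0$ and parameters $\sigma\geq1$, $\nu>0$ such that, for all integers $s\geq0$ and $y$, and all $x\in\mathbb{Z}^d$,
\begin{align}
\E\Big[\sup_{0\leq r\leq y}\|X(s+r)-X(s)\|^\beta\,\Big|\,\F_s\Big]&\leq A(\sigma y^\gamma)^\beta,&&y\geq1,\tag{A1}\\
\Prb(x\in\R_{s+y}\mid\F_s)&\leq A\nu(\sigma y^\gamma)^{-d},&&y\geq2,\tag{A2}\\
\Prb(|\R_{s+1}|\geq\nu/A\mid\F_s)&\geq1/A.\tag{A3}
\end{align}
The source need not be Markov or stationary.

\begin{theorem}\label{thm:walk}
Assume (A1)--(A3), and let $h=\log^+(\sigma^d/\nu)$. Then,
\begin{align}\label{main}
\Big|\Delta^*-\frac32h-\frac{\gamma d}2\log(1+h)\Big|\leq C,
\end{align}
where $C$ depends only on $d$, $A$, $\beta$ and $\gamma$. The same statement holds for $\Delta^*_{\rm clk}$ if (A1)--(A3) hold with $\R_u=\{X(u)\}$.
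\end{theorem}

\begin{Proof}
\emph{1) Lower bound.} We may assume that $h$ exceeds a large constant. Put $h_1=\lfloor h-\log A\rfloor$ and $H=h_1+\lfloor\gamma d\log(h/2)\rfloor$. The probability in (A2) is at most $2^{-h_1}$ for all $y\geq2$, and at most $2^{-H}$ for $y\geq h/2$. For $y<h/2$, we have $(3H+y)/4\leq\frac78h+C\log h\leq h_1$. Thus, Theorem~\ref{thm:conv} applies with $h_1$ in place of $h$, with $a=2$, and with sure events $\Ev_u$. It gives the lower bound in (\ref{main}).

\emph{2) The code.} Put $b=\lceil h\rceil$ and $J=\lceil\gamma\log(1+h)\rceil$. Tile $\mathbb{Z}^d$ by a grid of boxes of side $\lceil\sigma\rceil$. For each slot and each box, the seed supplies an independent list of $2^b$ i.i.d. uniform points of the box. These are the \emph{selected values} of that slot. Fix a prefix code for $z\in\mathbb{Z}^d$ with lengths at most $C\log(2+\|z\|)$, for example by applying \cite{Elias75} to each coordinate.

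Let $x_j$ be the value in report $j$, with $x_0=0$. From time $t_{j-1}$, the transmitter performs four steps, during which both nodes keep a common estimate $c\in\mathbb{R}^d$.
\begin{enumerate}
\item[(i)] It sends a nearest integer vector $z$ to $(X(t_{j-1})-x_{j-1})/(\sigma2^J)$ with the prefix code. This takes $V_j$ slots. Both nodes set $c=x_{j-1}+\sigma2^Jz$.
\item[(ii)] It runs rounds $i=J,\ldots,1$ of $d$ slots each. In round $i$, it sends the signs of the coordinates of $X-c$ at the start of the round. Both nodes then move each coordinate of $c$ by $r_i/2$ in the indicated direction, where $r_i=\sigma(2^i+(3/2)^i)$.
\item[(iii)] It sends zeros until the end of the first slot $u$ of this step in which $\R_u$ contains a selected value. It calls this slot $u_j$ and such a value $x_j$. This takes $W_j\geq1$ slots.
\item[(iv)] It sends a one. It then sends the grid offset of the box of $x_j$ from the box of $\lfloor c\rfloor$ with the prefix code, and the $b$-bit position of $x_j$ in the list of its box. This takes $D_j$ slots.
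\end{enumerate}
The receiver finds $u_j$ from the position of the one in step (iv), and then recovers $x_j$ exactly.

\emph{3) The overheads have bounded second moments.} In this part, we use the smaller filtration in which the lists of slot $u$ are revealed at time $u$. The code is adapted to it. Conditions (A1) and (A3) remain true for it, also at integer stopping times.

Given the past and $\R_u$, the probability that no value of $\R_u$ is selected is at most $\exp(-2^b|\R_u|/\lceil\sigma\rceil^d)$. This is at most $\exp(-2^{-d}/A)$ when $|\R_u|\geq\nu/A$. By (A3), each slot of step (iii) succeeds with conditional probability at least $1/C$. Hence, $\E[W_j^2]\leq C$.

Put $p=\min\{\beta/2,1/(1+\gamma)\}$ and $\omega(s,t)=\sup_{s\leq r\leq t}\|X(r)-X(s)\|/\sigma$. Since $\omega(s,t)^p\leq\sum_{s\leq i<t}\omega(i,i+1)^p$, condition (A1) gives, for integer stopping times $s\leq t$,
\begin{align}\label{wald}
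\E[\omega(s,t)^p]\leq C\,\E[t-s].
\end{align}
With $c$ denoting the estimate after step (ii), define
\begin{align}
f_j=\E\Big[\Big(\frac{\|X(t_{j-1})-x_{j-1}\|}{\sigma2^J}\Big)^p\Big],\qquad g_j=\E\Big[\Big(\frac{\|x_j-c\|}{\sigma}\Big)^p\Big].
\end{align}
The prefix code has logarithmic lengths. Using Jensen's inequality for the first bound, we obtain
\begin{align}\label{lengths}
\E[V_j]\leq C\log(2+f_j),\qquad\E[V_j^2]\leq C(1+f_j),\qquad\E[(D_j-b)^2]\leq C(1+g_j).
\end{align}

Let $\omega'$, $\omega_i$ and $\omega''$ be the values of $\omega$ over step (i), round $i$ and step (iii). Let $w_i=(\|X-c\|-r_i)^+/\sigma$ at the start of round $i$, and define $w_0$ in the same way at the end of step (ii). Step (i) ensures that $w_J\leq\omega'$. Apart from the motion of the source, round $i$ replaces a coordinate error of size $v\leq r_i+\sigma w_i$ by one of size $|v-r_i/2|\leq r_i/2+\sigma w_i$. Also, $r_{i-1}-r_i/2=\sigma\eta_i$ with $\eta_i=\frac14(3/2)^{i-1}$. Thus, $w_{i-1}\leq w_i+(\omega_i-\eta_i)^+$. Since $r_0=2\sigma$,
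\begin{align}
\frac{\|x_j-c\|}\sigma\leq2+\omega'+\sum_{i=1}^J(\omega_i-\eta_i)^++\omega''.
\end{align}
By (A1), $\E[((\omega_i-\eta_i)^+)^p]\leq\E[\omega_i^{2p}]\eta_i^{-p}\leq C\eta_i^{-p}$, which is summable in $i$. With (\ref{wald}) and (\ref{lengths}), we get
\begin{align}\label{gj}
g_j\leq C(1+\E[V_j])\leq C\log(2+f_j).
\end{align}

Next, $\|X(t_j)-x_j\|/\sigma\leq2\omega''+\omega(u_j,t_j)$. The delay $D_j$ is known at time $u_j$, so (A1) gives $\E[\omega(u_j,t_j)^p]\leq C\,\E[D_j^{\gamma p}]$. As $\gamma p\leq1$ and $b\leq1+h$, we have
\begin{align}
2^{-Jp}D_j^{\gamma p}\leq\Big(\frac{D_j}{1+h}\Big)^{\gamma p}\leq2+(D_j-b).
\end{align}
Therefore, $f_{j+1}\leq C(1+g_j)\leq C\log(2+f_j)$. Since $f_1=0$, this recursion gives $\sup_jf_j\leq C$. By (\ref{lengths}) and (\ref{gj}), $\E[V_j^2]$ and $\E[(D_j-b)^2]$ are at most $C$ for all $j$.

\emph{4) The age.} Put $\ell=b+dJ+1$. For $j\geq2$, the cycle length $Y_j=D_{j-1}+V_j+dJ+W_j$ satisfies $Y_j\geq\ell$ and $\E[(Y_j-\ell)^2]\leq C$. Hence,
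\begin{align}
\E\big[Y_j(D_j+Y_j/2)\big]\leq\ell(b+\ell/2)+C\ell,
\end{align}
and the corresponding expectation for $j=1$ is finite. The counting that led to (\ref{area}) bounds $\sum_{t\leq T}\Delta(t)$ by the sum of $Y_j(D_j+Y_j/2)$ over all $j$ with $u_{j-1}<T$. All such $j$ are at most $T/\ell+2$. Thus, $\Delta\leq b+\ell/2+C$, which is the upper bound in (\ref{main}).
\end{Proof}

The next lemma identifies $\nu$ for processes with stationary independent increments. It is the reciprocal of the expected time, within one slot, that the source spends next to its starting point.

\begin{lemma}\label{lem:levy}
Let $Z$ be a L\'evy process in $\mathbb{R}^d$, and let $X=\lfloor Z\rfloor$ coordinatewise. Suppose that $\sigma\geq1$ and that, for all integers $y\geq1$,
\begin{align}\label{levy}
\E\Big[\sup_{r\leq y}\|Z(r)\|^\beta\Big]\leq A_0(\sigma y^\gamma)^\beta,\qquad\sup_{z\in\mathbb{R}^d}\Prb(\|Z(y)-z\|\leq1)\leq A_0(\sigma y^\gamma)^{-d}.
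\end{align}
Then, (A1)--(A3) hold with $\nu=1/G$, where $G=\int_0^1\Prb(\|Z(t)\|\leq1)\,dt$. Under clocked sampling they hold with $\nu=1$. In both cases, $A$ depends only on $A_0$, $d$, $\beta$ and $\gamma$.
\end{lemma}

\begin{Proof}
Rounding changes an increment by at most $1\leq\sigma y^\gamma$, which gives (A1). The clocked case is then immediate from (\ref{levy}).

Let $L(x)$ be the time that $X$ spends at $x$ in slot $s+1$. The sum $\sum_xL(x)^2$ is the measure of the pairs of times in this slot at which $X$ takes equal values. Its conditional mean given $\F_s$ is therefore at most $2G$. Since $|\R_{s+1}|\sum_xL(x)^2\geq1$, Markov's inequality gives $\Prb(|\R_{s+1}|\geq1/(4G)\mid\F_s)\geq1/2$. This is (A3).

Let $N$ be the number of cubes $k+[0,1]^d$, $k\in\mathbb{Z}^d$, that $Z$ visits during $[0,1]$. By the strong Markov property, in the unit of time after it first enters such a cube, $Z$ spends an expected time of at least $G$ within distance $1$ of the cube. Every point is within distance $1$ of at most $4^d$ cubes. Summing over the cubes gives $G\,\E[N]\leq2\cdot4^d$.

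If $x\in\R_{s+y}$, then $\|Z(s+y-1)-(x-k)\|\leq1$ for one of the cubes $k+[0,1]^d$ visited by the increment process $Z(s+y-1+r)-Z(s+y-1)$, $0\leq r\leq1$. This process is independent of $\F_{s+y-1}$. By (\ref{levy}), the probability in (A2) is at most $\E[N]A_0(\sigma(y-1)^\gamma)^{-d}$. Since $y-1\geq y/2$, (A2) follows.
\end{Proof}

\section{Examples}\label{sect:examples}
We first take i.i.d. updates with pmf $\pi$ that arrive at Poisson rate $\lambda$, and let $X(t)$ be the latest one. Then, $Q=\lambda(\mathbf{1}\pi-I)$. Here, $\E[\tau_S]$ is a decreasing function of $\pi(S)$, so that (\ref{Phi}) is minimized by a set of most probable values, as in \cite{BBU20}. We also have $\kappa=(n+\lambda)/(1+\lambda)$, and $m\leq2$ for $\lambda\geq1$. For uniform $\pi$ and $\lambda\geq1$, Theorem~\ref{thm:trace} gives $\Delta^*=\frac32\log\kappa+O(\log\log4\kappa)$.

Next, we keep the Poisson arrivals but let the successive values form a random walk.

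\begin{corollary}\label{cor:walk}
Let $X$ jump at rate $\lambda$ with i.i.d. steps. Suppose that the step distribution is fixed, has zero mean and finite variance, and has a support that generates the group $\mathbb{Z}^d$. Then, as $\lambda\to\infty$,
\begin{align}
\Delta^*=\begin{cases}
O(1),&d=1,\\
\frac32\log\log\lambda+\frac12\log\log\log\lambda+O(1),&d=2,\\
\frac34(d-2)\log\lambda+\frac d4\log\log\lambda+O(1),&d\geq3,
\end{cases}
\end{align}
whereas $\Delta^*_{\rm clk}=\frac34d\log\lambda+\frac d4\log\log\lambda+O(1)$ for every $d$.
\end{corollary}

\begin{Proof}
Observed at multiples of $1/\lambda$, the source is a strongly aperiodic walk whose law does not depend on $\lambda$. By the local limit theorem \cite[P7.9]{Spitzer76}, its largest $k$-step probability and its $k$-step return probability are both of order $(1+k)^{-d/2}$. The largest probability of $X(t)$ is non-increasing in $t$, and an interval of length $1/\lambda$ has no jump with probability $1/e$. Hence,
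\begin{align}
\sup_x\Prb(X(t)=x)\asymp\Prb(X(t)=0)\asymp(1+\lambda t)^{-d/2},\qquad t\geq0.
\end{align}
Together with Doob's inequality, this gives (\ref{levy}) with $\sigma=\sqrt\lambda$, $\gamma=1/2$ and $\beta=2$. Integrating, $G$ is of order $\lambda^{-1/2}$, $\lambda^{-1}\log\lambda$ and $\lambda^{-1}$ in the three cases. We apply Theorem~\ref{thm:walk} with $h=\log^+(\lambda^{d/2}G)$, and with $h=\frac d2\log\lambda$ for clocked sampling.
\end{Proof}

Lastly, we consider a continuous-valued source that must be reported with resolution $\epsilon$.

\begin{corollary}\label{cor:stable}
Let $\tilde Z$ be a fixed nondegenerate isotropic $\alpha$-stable process in $\mathbb{R}^d$, where $0<\alpha\leq2$ and $\alpha=2$ is the Wiener process. Let $X=\lfloor\tilde Z/\epsilon\rfloor$ and $R=\log(1/\epsilon)$. Then, as $\epsilon\to0$,
\begin{align}
\Delta^*=\begin{cases}
O(1),&d<\alpha,\\
\frac32\log R+\frac12\log\log R+O(1),&d=\alpha,\\
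\frac32(d-\alpha)R+\frac d{2\alpha}\log R+O(1),&d>\alpha,
\end{cases}
\end{align}
whereas $\Delta^*_{\rm clk}=\frac32dR+\frac d{2\alpha}\log R+O(1)$.
\end{corollary}

\begin{Proof}
The density of $\tilde Z(1)$ is bounded, continuous and positive at the origin, and $\sup_{r\leq1}\|\tilde Z(r)\|$ has finite moments of all positive orders below $\alpha$ \cite[Sec.~25]{Sato99}. By scaling, $Z=\tilde Z/\epsilon$ satisfies (\ref{levy}) with $\sigma=1/\epsilon$, $\gamma=1/\alpha$ and $\beta=\alpha/2$. Moreover, $G\asymp\int_0^1\min\{1,\epsilon^dt^{-d/\alpha}\}\,dt$, which is of order $\epsilon^d$, $\epsilon^dR$ and $\epsilon^\alpha$ in the three cases. Lemma~\ref{lem:levy} and Theorem~\ref{thm:walk} give the result.
\end{Proof}

For a Wiener process in three dimensions, selection asymptotically divides the minimum age by three. In the plane, doubling the number of bits of resolution asymptotically doubles the clocked age, but adds only a bounded amount to the age under selection.

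\section{Conclusions}\label{sect:conc}
We studied selective encoding for sources with memory and compared it with all causal codes on a slotted binary link. For sources satisfying (A1)--(A3), including the lattice walks and stable processes of Section~\ref{sect:examples}, we found the minimum average age to within an additive constant. For stationary irreducible finite Markov chains, we gave an upper bound in terms of $\mathrm{tr}(I-Q)^{-1}$, which is sharp to first order for transitive chains with bounded mixing time. We also gave a hitting time rule for choosing the selected set. Our constants are large and have not been optimized, so that the results are informative for large alphabets and fine resolutions. The sharp first-order age of chains that mix slowly or lack symmetry is not determined here.

\begin{thebibliography}{99}

\bibitem{Kaul12}
S.~K. Kaul, R.~D. Yates, and M.~Gruteser. Real-time status: How often should one update? In {\em IEEE Infocom}, March 2012.

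\bibitem{BBU20}
M.~Bastopcu, B.~Buyukates, and S.~Ulukus. Optimal selective encoding for timely updates. In {\em CISS}, March 2020. Available on arXiv: 2001.09975.

\bibitem{BBU21}
M.~Bastopcu, B.~Buyukates, and S.~Ulukus. Selective encoding policies for maximizing information freshness. {\em IEEE Transactions on Communications}, 2021. Available on arXiv: 2004.06091.

\bibitem{Mayekar20}
P.~Mayekar, P.~Parag, and H.~Tyagi. Optimal source codes for timely updates. {\em IEEE Transactions on Information Theory}, 2020. Available on arXiv: 1810.05561.

\bibitem{Zhong18}
J.~Zhong, R.~D. Yates, and E.~Soljanin. Timely lossless source coding for randomly arriving symbols. In {\em IEEE ITW}, November 2018.

\bibitem{Poojary19}
S.~Poojary, S.~Bhambay, and P.~Parag. Real-time status updates for Markov source. {\em IEEE Transactions on Information Theory}, 2019.

\bibitem{Cosandal25}
I.~Cosandal and S.~Ulukus. Optimal source coding of Markov chains for real-time remote estimation. November 2025. Available on arXiv: 2511.02803.

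\bibitem{Astrom02}
K.~J. {\AA}str\"om and B.~M. Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. In {\em IEEE CDC}, December 2002.

\bibitem{Guo21}
N.~Guo and V.~Kostina. Optimal causal rate-constrained sampling for a class of continuous Markov processes. {\em IEEE Transactions on Information Theory}, 2021. Available on arXiv: 2002.01581.

\bibitem{Frey97}
B.~J. Frey and G.~E. Hinton. Efficient stochastic source coding and an application to a Bayesian network source model. {\em The Computer Journal}, 40:157--165, 1997.

\bibitem{Broder97}
A.~Z. Broder. On the resemblance and containment of documents. In {\em Compression and Complexity of Sequences}, June 1997.

\bibitem{DE51}
A.~Dvoretzky and P.~Erd\H{o}s. Some problems on random walk in space. In {\em Second Berkeley Symposium on Mathematical Statistics and Probability}, 1951.

\bibitem{PT69}
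W.~E. Pruitt and S.~J. Taylor. Sample path properties of processes with stable components. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 12:267--289, 1969.

\bibitem{BL00}
R.~W. Brockett and D.~Liberzon. Quantized feedback stabilization of linear systems. {\em IEEE Transactions on Automatic Control}, 45(7):1279--1289, July 2000.

\bibitem{Elias75}
P.~Elias. Universal codeword sets and representations of the integers. {\em IEEE Transactions on Information Theory}, 21(2):194--203, March 1975.

\bibitem{LP17}
D.~A. Levin and Y.~Peres. {\em Markov Chains and Mixing Times}. American Mathematical Society, second edition, 2017.

\bibitem{Spitzer76}
F.~Spitzer. {\em Principles of Random Walk}. Springer, second edition, 1976.

\bibitem{Sato99}
K.~Sato. {\em L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\end{thebibliography}
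\end{document}
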